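# The Forgery Process: The Exact Price of Data Protection from Inference Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator wants to publish a dataset that preserves chosen aspects of a population, such as its marginals and its optimal classifier, and follows a model of the curator's choice in every other respect. The result should withstand every statistical test. We determine how much data this takes. Let $\theta(P)\in\mathbb R^d$ solve a smooth estimating equation, and let $(Q_\vartheta)$ be any smooth statistical model. Let $\kappa$ be the largest eigenvalue of the model's Fisher information times the sandwich covariance of $\theta$. If $m/n$ exceeds $\kappa$, then $m$ records from an unknown $P$ can be turned into $n$ records whose joint law is within $o(1)$, in total variation, of $n$ independent draws from $Q_{\theta(P)}$. Below $\kappa$ this is impossible. With $s$ derivatives, the result holds in dimension up to $n^{1-1/s-\gamma}$ for every $\gamma>0$, and the exponent $1-1/s$ is optimal. In particular, the dependence among almost linearly many features can be erased or replaced, keeping their marginals and the optimal logistic classifier, at a constant cost per published record.

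**Keywords**: Supervised learning, Privacy, Synthetic data, Statistical inference, Comparison of experiments.

## 1 Introduction

We consider the release of a dataset under two requirements. Some aspects of the population must survive, so that the data remain useful for learning. Everything else must be replaced by a version that the curator picks, in a way that no analysis can undo.

Take a registry that holds thousands of binary attributes per patient, together with a diagnosis. It wants outside teams to train classifiers on its data. The prevalence of each attribute can be checked against public figures, so it has to be right. Which attributes occur together is sensitive. Can the registry publish a table that looks exactly like a sample from a population with the true prevalences, the true optimal classifier, and invented interactions? How many real records does each published record cost?

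Nock, Patrini, Lattimore and Caetano [1] raised this kind of problem. They argued that a mechanism should be able to steer an attacker to chosen conclusions, even when the mechanism is public. Their Crossover Process (CP) mixes a block of features among the records of a class. They examined its effect on odds ratios, on a kernel independence criterion and on causal adjustment. An attacker need not use those statistics, however. Permuting a column leaves its sum intact, and the sums of two correlated columns still fluctuate together. Population-level secrets are also the subject of Pufferfish privacy [2] and of distribution inference attacks [3].

To exclude all attacks at once, one must control the law of the whole release. The obvious method is to estimate the $d$ quantities to be kept and to sample from the fitted model. All $n$ published records then share one estimation error. With $m$ input records, the fitted law of the release is at relative entropy of order $nd/m$ from the intended one, so this argument needs $m\gg nd$.

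Several lines of work transform samples more economically. Sampling correctors [4] enforce properties such as independence or monotonicity, and sample amplification [5] enlarges a sample within one model. Lou, Bresler and Pananjady [6] give finite-sample reductions from particular location families. For fixed $d$, Le Cam's theory [7] replaces a smooth model by a Gaussian shift, and Gaussian shifts are ordered by their information matrices [8]. This predicts the rate that we obtain. When $d$ grows, the classical Gaussian approximations require $d\ll\sqrt n$, already for exponential families and multinomials [9, 10]. Bias reduction passes that barrier for estimating *one real functional*, and reaches $d\ll n^{1-1/s}$ with $s$ derivatives [11, 12]. We know of no general conversion of an entire sample at the Fisher rate beyond $\sqrt n$.

> The curator picks what to keep, $\theta$, and a model for everything else, $Q$. We show how to publish a table that no test can tell from a genuine sample of $Q_{\theta(P)}$, even a test that knows the mechanism and the population $P$. Each published record costs $\kappa$ real records, where $\kappa$ is an explicit eigenvalue, and no mechanism pays less.

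Our **main contribution** is this exact price, together with the range of dimensions in which it holds. We show:

(a) that the price is attained for all smooth estimating equations and models, under dimension-free moment conditions (Theorem 1);

(b) that neither the price nor the dimension exponent can be improved (Theorems 2 and 3);

(c) that the registry's problem has a solution at constant cost per record (Corollary 4);

(d) that Fisher information still decides which experiment can simulate which, far beyond $d=\sqrt n$ (Corollary 5).

**Organisation of the paper** — §2 fixes notation and assumptions. §3 defines forgery and outlines the construction. §4 gives its price, §5 applies it to learning, and §6 to the comparison of experiments. §7 concludes, and §8 contains the proofs.

## 2 General notations and definitions

**Asymptotic setting** — We let $n\to\infty$. Dimensions, distributions and sample spaces, which are standard Borel, may depend on $n$. An integer $s\ge2$ and a constant $K\geq1$ are fixed. Implicit constants depend only on fixed parameters and on the moment bounds below.

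A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\lesssim a$ if $\|X\|_{L^p}=O(n^\xi a)$ for all $p<\infty$ and $\xi>0$. This implies $|X|\le n^\xi a$ w.o.p. for each $\xi>0$.

**Multilinear quantities** — We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. For a multilinear map $B$, the notation $B[v_1,\dots,v_j]$ fills $j$ slots, and $v^k$ stands for $k$ copies of $v$. A random multilinear form $B$ is *regular* if
$$\|B[a_1,\dots,a_k]\|_{L^p}=O(1)\quad\text{for each fixed }p,$$
uniformly over deterministic unit vectors $a_i$. Vectors, matrices and vector-valued maps are viewed as forms. For example, a sub-Gaussian vector $x$ is regular, and so is each $x^{\otimes k}$.

**What is kept** — Let $\Theta\subset\mathbb R^d$ be a known closed convex set of diameter at most $K$. Let $\psi(z;\vartheta)\in\mathbb R^d$ be a known function of a record $z$, and put $\Psi(\vartheta)=\mathbb E_P\psi(z;\vartheta)$.

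**(i)** The map $\psi(z;\cdot)$ is $C^s$. For $0\le k\le s$, the derivative $D^k\psi(z;\vartheta)$ is regular under $P$, uniformly on $\Theta$. We have $a^\top D\Psi(\vartheta)a\ge|a|^2/K$ for all $a$ and $\vartheta\in\Theta$. The map $\Psi$ has a zero $\theta=\theta(P)$ at distance at least $1/K$ from the boundary of $\Theta$.

Examples are means of regular statistics, such as the mean operator $\mathbb E[yx]$ of [1], and minimisers of smooth strongly convex risks. The law $P$ need not belong to any parametric model. With $H=D\Psi(\theta)$, the sandwich covariance is
$$V(P)=H^{-1}\,\mathbb E_P[\psi(z;\theta)\psi(z;\theta)^\top]\,H^{-\top}.$$

**What is published** — The curator chooses a model $(Q_\vartheta)_{\vartheta\in\Theta}$ with positive densities $q_\vartheta$ and Fisher information $\mathcal I(\vartheta)$.

**(ii)** The density is $C^s$ in $\vartheta$. For $0\le k\le s$, the form $D^kq_{\vartheta'}/q_\vartheta$ is regular under $Q_\vartheta$, uniformly over $|\vartheta-\vartheta'|\le1/\log n$.

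Assumption (ii) survives hiding variables, because the ratio for a marginal is a conditional expectation of the ratio for the full model. Models with latent confounders are therefore allowed.

## 3 The Forgery Process

**Definition 1.** A *forgery process* from $m$ to $n$ records is a Markov kernel $\mathcal T$ that does not depend on $P$. Its *error* at $P$ is
$$\mathrm{TV}\big(\mathcal T(P^{\otimes m}),\,Q_{\theta(P)}^{\otimes n}\big).$$

If the error is at most $\delta$, any attack on the release can be reproduced from $\theta(P)$ alone, up to probability $\delta$. Every fairness measure, independence test or causal discovery algorithm behaves as it would on the chosen model.

**Definition 2.** The *price* of the forgery is
$$\kappa(P)=\lambda_{\max}\big(\mathcal I(\theta(P))\,V(P)\big).$$

Under (i) and (ii), $\kappa(P)=O(1)$ in every dimension.

Our process converts the records into a Gaussian observation of $\theta(P)$, and converts that observation into new records. Neither step uses a central limit theorem. Two devices replace it.

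The first writes $1+h$, up to a negligible error, as a positive mixture of factors $e^{wh-\tau h^2/2}$. After adding auxiliary variables, a model that is linear in its parameter then has an exactly quadratic log-likelihood, with a sufficient statistic that is Gaussian up to a negligible error.

The second applies a polynomial to an *unknown* Gaussian mean and returns a Gaussian centred at the exact value of the polynomial. It takes care of the nonlinear Taylor terms of both $\psi$ and $q$.

Several ingredients are borrowed. Data-dependent standardisation of a variance goes back to Stein [13], and covariance-correcting noise appears in [14]. Signed kernels are rounded to positive ones in [6]. A Poisson number of unbiased estimates is a standard route to exact exponentials, used for instance in [15]. Polynomial square roots are a common way to sample Gaussians with a given covariance [16]. Expansion around a pilot estimate, and the type of bump construction in Theorem 3, come from functional estimation [11, 12].

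## 4 The Forgery Process and its price

**Achievability** — Our main result is the following.

**Theorem 1.** *Fix $\gamma,\varepsilon>0$. Suppose that $d\le n^{1-1/s-\gamma}$ and that (ii) holds. There is a forgery process from $m$ to $n$ records whose error is $O(n^{-s\gamma/4})$ at every $P$ that satisfies (i) and*
$$m\ge(\kappa(P)+\varepsilon)\,n .$$

(proof in Subsection 8.4) If the assumptions hold for every $s$, then any $d\le n^{1-\gamma}$ is allowed, with any inverse polynomial error. Fitting and resampling incurs a relative entropy governed by the *trace* of $\mathcal IV$. Theorem 1 pays only for its largest eigenvalue.

**Lower bounds** — The price is exact at each population.

**Theorem 2.** *Fix $\varepsilon>0$. Suppose that (i) and (ii) hold and that $m\le(\kappa(P)-\varepsilon)n$. For large $n$ there is a law $P'$, satisfying (i) with doubled constants and $\kappa(P')\le\kappa(P)+o(1)$, such that every forgery process has error $\Omega(1)$ at $P$ or at $P'$.*

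(proof in Subsection 8.5) For instance, keep the means of binary features and let $Q$ make them independent. Then $\kappa$ is the largest eigenvalue of their correlation matrix. When it stays above one, no mechanism that publishes as many records as it receives can be faithful around $P$. This covers every CP.

The restriction on the dimension is also necessary.

**Theorem 3.** *Fix $C>0$. Suppose that $m\le Cn$, $d\le n$ and $d/n^{1-1/s}\to\infty$. There are a model satisfying (ii) and a family of populations satisfying (i), with constants independent of $C$, on which every forgery process has worst-case error at least $1/4-o(1)$.*

(proof in Subsection 8.6)

## 5 The Forgery Process and learnability

We return to the registry. A record is $(x,y)\in\{-1,1\}^{d_0}\times\{-1,1\}$, and $\mu=\mathbb E_Px$. Assume that $|\mu_i|\le1-1/K$ for all $i$, and that $x-\mu$ is regular with covariance at least $I/K$. Assume also that the logistic risk over affine classifiers is minimised by
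$$f^*(x)=\langle w^*,(1,x-\mu)\rangle,\qquad |w^*|\le K .$$
The true labels need not follow a logistic model.

The curator picks any symmetric matrix $J$ with zero diagonal and absolute row sums at most $1/2$. Define
$$Q(x,y)\ \propto\ \exp\!\big(\tfrac12x^\top Jx+\langle\lambda,x\rangle\big)\cdot\frac1{1+e^{-yf^*(x)}},$$
where $\lambda$ is the unique vector for which $\mathbb E_Qx=\mu$. This law has the true feature marginals and the true optimal logistic classifier. Its feature interactions are $J$. The choice $J=0$ makes all features independent.

**Corollary 4.** *Fix $\gamma,\varepsilon,A>0$ and let $d_0\le n^{1-\gamma}$. The price $\kappa$ of keeping $(\mu,f^*)$ satisfies $1\le\kappa=O(1)$. From $m\ge(\kappa+\varepsilon)n$ records, and without knowing $P$, one can publish a table whose law is within $O(n^{-A})$ of $Q^{\otimes n}$.*

(proof in Subsection 8.7) A learner who receives the table faces a well-specified logistic regression with parameter $w^*$. An estimate $\hat w$ has excess logistic risk $O(|\hat w-w^*|^2)$ on the *true* population, since that risk has bounded Hessian and is minimised at $w^*$.

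The feature table can moreover be realised as a crossover. Since $m\ge(1+\varepsilon)n$ and the marginals agree, Chernoff bounds show that, except with probability $O(n^{-A})$, no value occurs more often in a published column than in the corresponding input column. Each published feature column is then a reordered selection of original cells.

## 6 The Forgery Process and the comparison of experiments

Suppose that the source is itself a model $(P_\vartheta)$ satisfying (ii), with information $\mathcal I_P$. Let $\psi$ be minus its score, and suppose that (i) holds at $P_\theta$ for all $\theta$ in a set $\Theta_0$. The information identity gives $V=\mathcal I_P^{-1}$, so Theorem 1 reads as follows.

**Corollary 5.** *Let $d\le n^{1-1/s-\gamma}$. If*
$$\frac mn\ \ge\ \varepsilon+\sup_{\theta\in\Theta_0}\lambda_{\max}\big(\mathcal I_P(\theta)^{-1}\mathcal I(\theta)\big),$$
*then one Markov kernel maps $P_\theta^{\otimes m}$ to within $o(1)$ of $Q_\theta^{\otimes n}$, uniformly on $\Theta_0$.*

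Two such models with the same Fisher information can therefore simulate each other, at the cost of a factor $1+\varepsilon$ in sample size. Risk bounds for bounded losses transfer in both directions.

## 7 Discussion and conclusion

Learnability is compatible with protection against all population-level inference beyond the quantities that the curator chooses to keep. The cost is the one that Fisher information predicts, and smoothness decides up to which dimension the prediction holds.

Our results concern sample size. They are asymptotic, and we claim no bound on running time. The guarantee applies to attackers who do not hold the input records, and it does not imply differential privacy. It remains open whether analytic models allow $d$ proportional to $n$, and what the price is for non-smooth learners such as decision trees.

## References

[1] R. Nock, G. Patrini, F. Lattimore and T. Caetano. The Crossover Process: learnability and data protection from inference attacks. arXiv:1606.04160, 2016.

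[2] D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.

[3] A. Suri and D. Evans. Formalizing and estimating distribution inference risks. *PoPETs*, 2022.

[4] C. Canonne, T. Gouleakis and R. Rubinfeld. Sampling correctors. arXiv:1504.06544, 2015.

[5] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.*, 2024.

[6] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[7] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[8] O. Hansen and E. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 1974.

[9] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.

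[10] A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.

[11] A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lectures, Springer, 2000.

[12] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[13] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, 1945.

[14] A. Das, D. Nagaraj and A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

[15] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[16] E. Chow and Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*, 2014.

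[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*, 2003.

## 8 Proofs

Throughout, $n$ is large. In Subsections 8.2–8.4, $d\le n^{1-1/s-\gamma}$ and $\eta=\min\{\gamma,1/s\}/20$. To *draw from* a law means to produce a variable at negligible total variation distance from it. By coupling, polynomially many draws may be composed as if they were exact. Each draw uses fresh records and fresh randomness. A procedure returns a default value if a step is undefined or if it runs out of records.

### 8.1 Two preliminary bounds

We use the matrix Bernstein inequality [17]. Let $X_j$ be independent centred $d_1\times d_2$ matrices with $\|X_j\|\le R$, and let $\varsigma^2$ bound the norms of $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$. Then
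$$\Pr\Big(\Big\|\sum_j X_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\varsigma^2+2Rt/3}\Big).$$

**Lemma 6.** *(a) Let $X_1,\dots,X_M$ be i.i.d. regular vectors in $\mathbb R^d$ or $d\times d$ matrices, with $d\le M=O(n)$. Then $\|\sum_j(X_j-\mathbb EX_j)\|\lesssim\sqrt{Md}$.*

*(b) Under (ii), if $t=|\vartheta-\vartheta'|\le1/\log n$, then $\mathcal I(\vartheta)\preceq\mathcal I(\vartheta')+O(t)I$.*

*Proof.* (a) Summing over a basis gives $\varsigma^2=O(Md)$, and shows that the Frobenius norm of $X_j$ is $O(d)$ in every $L^p$. Truncating at $n^\xi d$ changes no summand w.o.p. and changes the mean negligibly. Bernstein's inequality then gives the bound $n^{2\xi}\sqrt{Md}$ w.o.p. The exceptional event contributes negligibly to each moment, by Cauchy–Schwarz.

(b) Let $e,e'$ be the scores at $\vartheta,\vartheta'$ in a unit direction $a$. By (ii), both $Dq_{\vartheta'}[a]/q_\vartheta-e$ and $q_{\vartheta'}/q_\vartheta-1$ are $O(t)$ in every $L^p(Q_\vartheta)$. Hence
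$$\mathbb E_\vartheta e^2=\mathbb E_{\vartheta'}[ee']+O(t)\le\tfrac12\mathbb E_\vartheta e^2+\tfrac12\mathbb E_{\vartheta'}e'^2+O(t).\qquad\square$$

### 8.2 Exchanging records and Gaussian observations

Let $L=\log n$ and $T=L^8$, and let $\phi_t$ be the density of $N(0,t)$. Define a signed measure on pairs $(w,\tau)$ by
$$\bar\nu=(1-L^{-9})\,\delta_{(1,1)}+f(w)\,dw\otimes\delta_T,$$
$$f(w)=(1+w/T)\phi_T(w)-(1-L^{-9})\phi_{T-1}(w-1).$$
Let $\nu$ be its restriction to $|w|\le L^5$. For real $h$, let $\bar\nu_h$ and $\nu_h$ be these measures multiplied by $e^{wh-\tau h^2/2}$. Write $|\nu_h|$ for the total mass.

**Lemma 7.** *For every complex $\zeta$,*
$$\int e^{w\zeta-\tau\zeta^2/2}\,d\bar\nu=1+\zeta.\tag{1}$$
*The measure $\nu$ is positive, and $|\nu_h|\le4$ for all $h$. Uniformly over $|h|\le1/T$, the variation norm of $\bar\nu_h-\nu_h$ is negligible and $\int\tau\,d\nu_h\le1+o(1)$.*

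*Proof.* The first term of $f$ contributes $1+\zeta$ to (1). The second contributes $-(1-L^{-9})e^{\zeta-\zeta^2/2}$, which cancels the atom.

For $|w|\le L^5$, put $a=w/T$, so that $|a|\le L^{-3}$. Then
$$\log\frac{(1+a)\phi_T(w)}{\phi_{T-1}(w-1)}=\Big[\log(1+a)-a+\frac{a^2}2\Big]+\frac{(1-a)^2}{2(T-1)}+\frac12\log\Big(1-\frac1T\Big).$$
This equals $a^3/3+O(L^{-11})$, which exceeds $\log(1-L^{-9})$. So $0\le f\le2\phi_T$ on this range. It follows that $\nu$ is positive and $|\nu_h|\le e^{1/2}+2$.

For $|h|\le1/T$, tilting moves the two Gaussians by $O(1)$ and multiplies them by bounded factors. Their contribution beyond $L^5=L\sqrt T$ is $e^{-\Omega(L^2)}$. Finally, the tilt is at most $1+o(1)$ on the support of $\nu$, and $T\int f=1/L$. This bounds $\int\tau\,d\nu_h$. $\square$

For the next two lemmas, fix $\beta>0$. Let $v=v(z)\in\mathbb R^d$ be regular under a law $R$, and let $n^{1-\eta}\le M=O(n)$. Let
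$$\Lambda\succeq M(\mathbb Evv^\top+\beta I),\qquad |u|\le n^{-\eta},\qquad h(z)=\langle u,v(z)\rangle .$$

**Lemma 8.** *Let $(z_j,w_j,\tau_j)$ be the points of a Poisson process with intensity $M\,R(dz)\,\nu_{h(z)}(dw,d\tau)$. Put $v_j=v(z_j)$, $h_j=h(z_j)$ and $W=\sum_j\tau_jv_jv_j^\top$. Then $W\prec\Lambda$ w.o.p., and*
$$Y=\sum_j(w_j-\tau_jh_j)v_j+N(0,\Lambda-W)$$
*is a draw from $N(M\,\mathbb Ev,\Lambda)$.*

*Proof.* The set where $|v|>n^\eta\sqrt d$ or $|h|>1/T$ has negligible $R$-measure. Since $|\nu_h|\le4$, w.o.p. no point falls in it. Setting $v=0$ there changes $M\,\mathbb Ev$ negligibly, and $\Lambda\succeq I$. So we may assume that both bounds hold everywhere.

Each summand of $W$ now has norm at most $Tn^{2\eta}d\le n^{-\eta}M$. Lemma 7 gives $\mathbb EW\preceq M(\mathbb Evv^\top+o(1)I)$. The number of points is $(1+o(1))M$ w.o.p. Conditioning on it and applying Bernstein's inequality gives
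$$\Lambda-W\succeq(\beta M/2)I\quad\text{w.o.p.}\tag{2}$$

Give the points independent uniform times $t_j\in[0,1]$, and set
$$a_t=(1-t)M\,\mathbb Ev+\sum_{t_j\le t}(w_j-\tau_jh_j)v_j,\qquad\Sigma_t=\Lambda-\sum_{t_j\le t}\tau_jv_jv_j^\top .$$
Stop when $\Sigma_t\succeq(\beta M/2)I$ first fails. The bound on the summands keeps $\Sigma_t$ positive definite, including at the stopping time.

Fix a Borel set $E$ and let $\Gamma(a,\Sigma)=N(a,\Sigma)(E)$. Whenever $\Sigma\succ Tvv^\top$,
$$\int\big[\Gamma(a+(w-\tau h)v,\ \Sigma-\tau vv^\top)-\Gamma(a,\Sigma)\big]\,d\bar\nu_h=\langle v,\nabla_a\Gamma(a,\Sigma)\rangle.\tag{3}$$
To see this, regard both sides as finite signed measures in $E$, and take Fourier transforms at $\xi$. Divide by the transform of $N(a,\Sigma)$ and put $b=\langle\xi,v\rangle$. By (1), the left side becomes $(1+h+ib)-(1+h)=ib$. So does the right side.

Before stopping, the drift of $\Gamma(a_t,\Sigma_t)$ is $M$ times the expected difference between the two sides of (3), with $\nu_h$ in place of $\bar\nu_h$. As $0\le\Gamma\le1$, Lemma 7 makes this drift negligible, uniformly in $E$. By Dynkin's formula and (2), $\Pr(Y\in E)$ differs negligibly from $\Gamma(a_0,\Sigma_0)=N(M\,\mathbb Ev,\Lambda)(E)$. $\square$

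**Lemma 9.** *(a) Given $\Sigma\succeq(\mathbb Evv^\top+\beta I)/M$ and $(1+o(1))M$ records from an unknown $R$, one can draw from $N(\mathbb Ev,\Sigma)$.*

*(b) Suppose that $R$ is known and $\mathbb Ev=0$. There is a kernel, not depending on $u$, that maps $N(u,\Lambda^{-1})$ to a draw of the Poisson process with intensity $M|\nu_{h(z)}|R(dz)$. Moreover, $|\nu_h|-(1+h)$ is negligible in $L^1(R)$.*

*Proof.* (a) Use Lemma 8 with $u=0$ and $\Lambda=M^2\Sigma$, and return $Y/M$. The weights are then independent of the records, so no knowledge of $R$ is needed.

(b) In Lemma 8, put
$$Y'=Y+\Lambda u=\sum_jw_jv_j+N\big((\Lambda-W)u,\ \Lambda-W\big).$$
Let $\Pi_u$ be the joint law of the points and $Y'$, restricted to $\{W\prec\Lambda\}$. Write $U=\sum_jw_jv_j$. Multiplying the Poisson and Gaussian likelihood ratios gives, for a deterministic $c(u)$,
$$\frac{d\Pi_u}{d\Pi_0}=c(u)\,e^{\langle U,u\rangle-u^\top Wu/2}\,e^{\langle Y'-U,u\rangle-u^\top(\Lambda-W)u/2}=c(u)\,e^{\langle Y',u\rangle-u^\top\Lambda u/2}.$$
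This depends on the outcome only through $Y'$. Hence one conditional law of the points given $Y'$ serves for every $u$.

By Lemma 8, $Y'$ is a draw from $N(\Lambda u,\Lambda)$. This is the law of $\Lambda Z$ for $Z\sim N(u,\Lambda^{-1})$. Apply the common conditional law to $\Lambda Z$, and discard the weights. The last assertion follows from Lemma 7, since $|h|\le1/T$ w.o.p. $\square$

### 8.3 Polynomials of a hidden vector

**Lemma 10.** *Fix $k\ge1$ and $c>0$. Let $S$ be a symmetric $(k+1)$-linear form on $\mathbb R^N$, with $N\le2n$, and let $u\in\mathbb R^N$. Suppose that:*

*(a) the matrix $S[y_1,\dots,y_{k-1}]$ has norm $\lesssim n^{-c}$ whenever each $y_i$ is either $u$ or a fresh standard Gaussian vector;*

*(b) given $y_1,\dots,y_k$ of norm at most $|u|+\sqrt N\log n$, an oracle draws from $N(S[y_1,\dots,y_k],n^{-c}I)$.*

*Then one can draw from $N(S[u^k],I)$ using $(\log n)^{O(1)}$ oracle calls and independent draws from $N(u,I)$, with no other knowledge of $S$ or $u$. The form $S$ may be random and independent of these draws. In that case the moments in (a) and the error are averaged over $S$.*

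*Proof.* Let $\ell=\lceil\log^2n\rceil$.

*One matrix product.* Let $B$ be an unknown symmetric matrix with $\|B\|\le1/2$. Suppose that $\mathcal O(x)$ returns an independent $N(Bx,I/\ell)$ vector. We turn $Z\sim N(u,I)$ into a draw from $N(Bu,4I)$. The function
$$F(a)=\Big(4-a^2-\frac1\ell\sum_{t<\ell}a^{2t}\Big)^{1/2}=\sum_{t\ge0}c_ta^t$$
is holomorphic on the closed unit disc, where the radicand is within $2$ of $4$. Its coefficients are real, and Cauchy's estimate gives $|c_t|\le3$. Draw $G\sim N(0,I)$ and compute
$$x_\ell=c_\ell G,\qquad x_t=c_tG+\mathcal O(x_{t+1})\quad(1\le t<\ell),\qquad x_0=c_0G+\mathcal O(x_1+Z).$$
With $F_\ell(a)=\sum_{t\le\ell}c_ta^t$ and independent standard Gaussians $G_t$, we have
$$x_0=BZ+F_\ell(B)G+\ell^{-1/2}\sum_{t<\ell}B^tG_t .$$
This is Gaussian with mean $Bu$ and covariance
$$B^2+F_\ell(B)^2+\frac1\ell\sum_{t<\ell}B^{2t}=4I+O(2^{-\ell})$$
in operator norm. Its distance from $N(Bu,4I)$ is $O(\sqrt N2^{-\ell})$, which is negligible. Each of the $\ell$ queries is Gaussian, with mean $0$ or $u$ and covariance at most $(6^2+1+1)I\preceq100I$.

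*Recursion.* Put $\omega_j=(20\sqrt\ell)^{-j}$. We define procedures $\mathcal D_j(y_1,\dots,y_j)$ that aim at the law
$$N\big(S[y_1,\dots,y_j,u^{k-j}],\ \omega_j^2I\big).$$
For $j=k$, call the oracle in (b) and add Gaussian noise. For $j<k$, run the matrix product with
$$B=\frac2{\omega_j}S[y_1,\dots,y_j,u^{k-j-1}],\qquad\mathcal O(x)=\frac{20}{\omega_j}\mathcal D_{j+1}(y_1,\dots,y_j,x/10),$$
and multiply the result by $\omega_j/2$. The required procedure is $\mathcal D_0$. It makes $O(\ell^k)$ calls and draws.

*Error.* Let $\delta_j(y_1,\dots,y_j)$ be the total variation error of $\mathcal D_j$. Couple its execution with one that has an exact $\mathcal O$, until they first differ. This gives
$$\delta_j\le\mathbf 1\{\|B\|>1/2\}+O(\sqrt N2^{-\ell})+\mathbf 1\{\|B\|\le1/2\}\sum_x\mathbb E\,\delta_{j+1}(y_1,\dots,y_j,x/10),$$
where $x$ ranges over the $\ell$ queries of the exact execution.

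Unfolding this inequality produces $O(\ell^k)$ random sequences $y_1,y_2,\dots$. In each of them, conditionally on $S$ and on the earlier terms, $y_i$ is Gaussian with covariance at most $I$. Its mean is a deterministic one of $0$ and $u/10$. After a failure of $\|B\|\le1/2$, continue the sequence with these means.

By Gaussian concentration, the norm restriction in (b) holds w.o.p. along each sequence. Next, $\|S[y_1,\dots,y_j,u^{k-j-1}]\|^p$ is convex in each $y_i$. By Jensen's inequality, its expectation does not decrease if we complete the covariance of $y_j$ to $I$, which makes $y_j$ independent of the past. Do the same for $y_{j-1},\dots,y_1$ in turn. Multilinearity and (a) then give $\|B\|\lesssim n^{-c}$. So $\|B\|\le1/2$ w.o.p. at every stage, and the error of $\mathcal D_0$ is negligible. $\square$

To use Lemma 10 on a symmetric $k$-linear map $B:(\mathbb R^d)^k\to\mathbb R^D$, choose scales $\sigma,\omega>0$ and define, on $\mathbb R^d\times\mathbb R^D$,
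$$S[(v_0,e_0),\dots,(v_k,e_k)]=\frac{\sigma^k}\omega\sum_{i=0}^k\big\langle e_i,B[(v_j)_{j\ne i}]\big\rangle.\tag{4}$$
Filling $k$ slots with the hidden vector $(v/\sigma,0)$ gives $(0,B[v^k]/\omega)$. When its hypotheses hold, Lemma 10 therefore turns draws from $N(v,\sigma^2I)$ into a draw from $N(B[v^k],\omega^2I)$.

### 8.4 Proof of Theorem 1

Since $\kappa=O(1)$, we may discard records and assume $m=O(n)$. Put
$$\sigma=n^{\eta-1/2},\qquad r=\sigma\sqrt d .$$
The choice of $\eta$ gives
$$r\le n^{-9\eta},\qquad\sqrt n\,r^s\le n^{-s\gamma/4}.\tag{5}$$
Let $\beta\le1/4$ be a positive constant, chosen in Step 3, and put $n'=(1+\beta)n$.

**Step 1: a pilot.** By (i), $\Psi$ is Lipschitz and strongly monotone. For a small constant $c$, the map $\vartheta\mapsto\vartheta-c\Psi(\vartheta)$, followed by projection on $\Theta$, is a contraction with fixed point $\theta$. Iterate it $\lceil\log^2n\rceil$ times, replacing $\Psi$ each time by an average over $\lceil n^{1-\eta}\rceil$ fresh records. By Lemma 6(a), the result $\theta_0$ satisfies $|\theta_0-\theta|\lesssim n^{-\eta/2}r$. One more batch estimates $D\Psi(\theta_0)$ by a matrix $\hat H$ with the same accuracy. So w.o.p.
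$$|\theta_0-\theta|\le r,\qquad\|\hat H-D\Psi(\theta_0)\|\le r,\qquad\|\hat H^{-1}\|\le2K .$$
We condition on such a pilot, and put $u=\theta-\theta_0$. Define
$$\Phi(v)=v-\hat H^{-1}\sum_{k=0}^{s-1}\frac{D^k\Psi(\theta_0)[v^k]}{k!}=b+\sum_{k=1}^{s-1}B_k[v^k].$$
The vector $b$ and each $B_k$ are expectations of regular forms computed from one record. We have $\|B_1\|=O(r)$ and $\|B_k\|=O(1)$. Thus $\Phi$ is $O(r)$-Lipschitz on the ball of radius $2r$. Taylor's formula and $\Psi(\theta)=0$ give $|\Phi(u)-u|=O(r^s)$. The iterates $u_0=0$, $u_{t+1}=\Phi(u_t)$ therefore stay in that ball, and $\tilde u=u_s$ satisfies
$$|\tilde u-u|=O(r^s).\tag{6}$$
These iterates are deterministic given the pilot, but unknown to the process.

**Step 2: cheap Gaussian observations.** We show by induction on $t\le s$ that one can draw from $N(u_t,\sigma^2I)$ using $n^{1-\eta}(\log n)^{O(1)}$ records. The case $t=0$ is immediate.

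Assume the claim for $t$. Apply (4) to $B_k$, with $\omega=n^{-\eta-1/2}$ and hidden vector $(u_t/\sigma,0)$, whose norm is at most $2\sqrt d$. The matrices in Lemma 10(a) have norm
$$\lesssim\frac\sigma\omega\,r^{k-1}\|B_k\|=O(n^{2\eta}r)=O(n^{-7\eta}).$$
For inputs allowed in Lemma 10(b), the vector $S[y_1,\dots,y_k]$ is the mean of a vector computed from one record. That vector is $r(\log n)^k/\omega$ times a regular one. Lemma 9(a), with $M=n^{1-\eta}$, provides the oracle at a variance
$$\lesssim\frac{r^2}{\omega^2M}=n^{3\eta}r^2\le n^{-15\eta}.$$
Both hypotheses hold with $c=\eta$. Hence we can draw from
$$N\big(B_k[u_t^k],\ \omega^2I\big),\qquad1\le k<s.\tag{7}$$
Lemma 9(a), again with $M=n^{1-\eta}$, also draws from $N(b,(\sigma^2-(s-1)\omega^2)I)$. The sum of these draws has law $N(u_{t+1},\sigma^2I)$, which completes the induction.

**Step 3: the linear part of the model.** Write $Q_0=Q_{\theta_0}$ and $\mathcal I_0=\mathcal I(\theta_0)$. Let $g$ be the score at $\theta_0$. It is centred and regular under $Q_0$. Set
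$$M=(1-\beta)n',\qquad\Lambda=M(\mathcal I_0+\beta I),\qquad M_0=(1-\beta)m .$$
We first draw from $N(\tilde u,(1-\beta)^2\Lambda^{-1})$. Use (7) with $t=s-1$. Add a draw centred at $b$ with the remaining covariance, obtained from Lemma 9(a) at intensity $M_0$.

The vector $-\hat H^{-1}\psi(z;\theta_0)$ has mean $b$ and second moment $V+O(r)$. Since $\omega^2=o(1/n)$, Lemma 9(a) applies provided that
$$(1-\beta)^2\Lambda^{-1}\succeq(V+3\beta I)/M_0 .$$
Equivalently, we need
$$\lambda_{\max}\big((\mathcal I_0+\beta I)(V+3\beta I)\big)\le\frac{(1-\beta)^2}{1+\beta}\cdot\frac mn .$$
The matrices $\mathcal I_0$ and $V$ are bounded. By Lemma 6(b), the left side is at most $\kappa+O(\beta)$. As $m/n\ge\kappa+\varepsilon$, the inequality holds for a small constant $\beta$ that does not depend on $P$.

Divide this draw by $1-\beta$ and apply Lemma 9(b), with $R=Q_0$ and $v=g$. We obtain a Poisson process. Up to a negligible $L^1$ error, its intensity relative to $Q_0$ is
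$$n'\big(1-\beta+\langle\tilde u,g\rangle\big).\tag{8}$$

**Step 4: the nonlinear part of the model.** Put
$$R_k(z)=\frac{D^kq_{\theta_0}(z)}{k!\,q_{\theta_0}(z)},\qquad\rho(z)=\sum_{k=2}^{s-1}R_k(z)[\tilde u^k].$$
Generate $z'_1,\dots,z'_n$ independently from the known law $Q_0$. For $2\le k<s$, apply (4), now with $\omega=n^{-\eta}$, to
$$B[v_1,\dots,v_k]=\big(R_k(z'_j)[v_1,\dots,v_k]\big)_{j\le n},$$
with hidden vector $(\tilde u/\sigma,0)$. The process knows this form, so Lemma 10(b) holds.

To check Lemma 10(a), write $y_i=(v_i,e_i)$ and condition on the $v_i$, whose norms are $\lesssim\sqrt d$. The matrix $S[y_1,\dots,y_{k-1}]$ has two kinds of non-zero blocks.

- The $n\times d$ block, which also appears transposed, has i.i.d. rows $\sigma^k\omega^{-1}R_k(z'_j)[v_1,\dots,v_{k-1}]$. Apply Lemma 6(a) to their normalised outer products. The block has norm $\lesssim\sigma r^{k-1}\sqrt n/\omega=n^{2\eta}r^{k-1}$.
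- The $d\times d$ block is a sum over $i$ of the matrices $\sigma^k\omega^{-1}\sum_j e_{ij}R_k(z'_j)[(v_l)_{l\ne i}]$. Each $e_i$ is zero or standard Gaussian, so the terms indexed by $j$ are i.i.d. and centred. By Lemma 6(a), the block has norm $\lesssim\sigma^2r^{k-2}\sqrt{nd}/\omega=n^{2\eta}r^{k-1}$.

Both bounds are at most $n^{-7\eta}$. Run Lemma 10 on draws from Step 2, and sum over $k$. Up to a negligible error, this yields i.i.d. pairs $(z'_j,t_j)$ with
$$t_j=\rho(z'_j)+N\big(0,(s-2)n^{-2\eta}\big).$$
Take the first $\mathrm{Poisson}(2\beta n')$ pairs; w.o.p. there are enough. Keep each $z'_j$ with probability $1/2+t_j/(2\beta)$, clipped to $[0,1]$. Clipping has negligible probability, because $\|\rho\|_{L^p}=O(r^2)$ for every $p$. The kept points form a Poisson process, independent of that of Step 3. Up to a negligible $L^1$ error, its intensity relative to $Q_0$ is
$$n'(\beta+\rho).\tag{9}$$

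**Step 5: superposition.** Merge the two processes, and call the resulting intensity $n'\hat a\,Q_0$. By (8) and (9), $\hat a$ is at negligible $L^1(Q_0)$ distance from
$$\tilde a=1+\langle\tilde u,g\rangle+\rho .$$
Let $a=q_\theta/q_{\theta_0}$. Taylor's formula with integral remainder, (ii) and (6) give $\|a-\tilde a\|_{L^2(Q_0)}=O(r^s)$. Also $a\ge1/2$ outside a set of negligible $Q_0$-measure, because $\|a-1\|_{L^p}=O(r)$ for every $p$.

Where $a\ge1/2$, we have $(\sqrt a-\sqrt{\tilde a_+})^2\le2(a-\tilde a)^2$. Elsewhere, and to pass from $\tilde a_+$ to $\hat a$, use $(\sqrt x-\sqrt y)^2\le|x-y|$. It follows that
$$\|\sqrt a-\sqrt{\hat a}\|_{L^2(Q_0)}=O(r^s).$$

Poisson processes with intensities $\alpha,\alpha'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\alpha-\sqrt{\alpha'}\|_2^2)$. Their total variation distance is therefore at most $\|\sqrt\alpha-\sqrt{\alpha'}\|_2$. So our process is within $O(\sqrt n\,r^s)$ of a Poisson process with intensity $n'Q_\theta$. The latter has at least $n$ points w.o.p., and its first $n$ points in a uniformly random order are i.i.d. from $Q_\theta$. We publish these points. By (5), the error is $O(n^{-s\gamma/4})$.

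The large draw in Step 3 uses $(1+o(1))(1-\beta)m$ records. All other draws together use $o(n)$. Since $m\ge\varepsilon n$, the total is at most $m$. $\square$

### 8.5 Proof of Theorem 2

Write $\mathcal I=\mathcal I(\theta)$ and $\varphi(z)=-H^{-1}\psi(z;\theta)$. Let $e$ be a unit top eigenvector of $\mathcal I^{1/2}V\mathcal I^{1/2}$. Put $f=\langle\mathcal I^{1/2}e,\varphi\rangle$ and $a=V\mathcal I^{1/2}e$. Then
$$\mathbb Ef=0,\qquad\mathbb Ef^2=\kappa,\qquad\mathbb E[f\varphi]=a,\qquad a^\top\mathcal Ia=\kappa^2 .$$
Truncate $f$ at $\pm n^{1/4}$ and recentre it. The result $\tilde f$ is at negligible $L^2$ distance from $f$. Define $dP'=(1+\tilde f/\sqrt n)\,dP$.

We have $P'\le2P$, and both $\Psi$ and $D\Psi$ change by $O(n^{-1/2})$ in norm, uniformly on $\Theta$. Strong monotonicity gives a zero $\theta'$ within $O(n^{-1/2})$ of $\theta$, so (i) holds with doubled constants. A Taylor expansion gives
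$$\theta'=\theta+a/\sqrt n+O(1/n).$$
Moreover $V(P')=V+o(1)$, so Lemma 6(b) gives $\kappa(P')\le\kappa+o(1)$.

For $X\ge-1$ we have $\sqrt{1+X}=1+X/2-X^2/8+O(|X|^3)$. Apply this to $dP'/dP$, and to $q_{\theta'}/q_\theta$ using (ii). The Hellinger affinity of $P^{\otimes m}$ and $P'^{\otimes m}$, and that of $Q_\theta^{\otimes n}$ and $Q_{\theta'}^{\otimes n}$, are respectively
$$e^{-m\kappa/(8n)}+o(1)\qquad\text{and}\qquad e^{-\kappa^2/8}+o(1).$$
Here $m/n\le\kappa-\varepsilon$ and $\varepsilon\le\kappa=O(1)$. So the Hellinger distance between the targets exceeds that between the inputs by $\Omega(1)$. A Markov kernel cannot increase Hellinger distance. By the triangle inequality, one of the two outputs is at Hellinger distance $\Omega(1)$ from its target, and hence at total variation distance $\Omega(1)$. $\square$

### 8.6 Proof of Theorem 3

Let $\Theta$ be the ball of radius $2$, let $P_\vartheta=N(\vartheta,I)$, and let $\psi(z;\vartheta)=\vartheta-z$. Put $\rho=c\sqrt{d/n}$ for a small constant $c\le1$. By a volume argument, the ball of radius $\rho$ contains $2^d$ points $\vartheta_j$ at mutual distances at least $\rho/2$. Each $P_{\vartheta_j}$ satisfies (i).

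Choose $j$ uniformly, and let $\pi$ be its posterior given $m$ records. The mutual information between $j$ and the records is at most $m\rho^2/2\le Cc^2d/2$. For small $c$, Fano's inequality gives $\mathbb E\max_j\pi_j\le1/4$. For independent uniform signs $\chi_j$,
$$\mathbb E\Big|\sum_j\pi_j\chi_j\Big|\le\Big(\mathbb E\sum_j\pi_j^2\Big)^{1/2}\le\frac12 .$$
Fix signs for which the expectation over the records is at most $1/2$. No procedure then guesses $\chi_j$ with probability above $3/4$.

Let $b:\mathbb R\to[0,1]$ be a fixed smooth function with $b(0)=1$ that vanishes on $[1/25,\infty)$. Define
$$F(\vartheta)=\rho^s\sum_j\chi_j\,b\big(|\vartheta-\vartheta_j|^2/\rho^2\big).$$
The summands have disjoint supports, so $\|D^kF\|=O(\rho^{s-k})=O(1)$ for $k\le s$. The model $Q_\vartheta=\mathrm{Bernoulli}(1/2+F(\vartheta)/4)$ thus satisfies (ii).

Since $\sqrt n\,\rho^s\to\infty$, the majority of $n$ draws from $Q_{\vartheta_j}$ reveals $\chi_j$ with probability $1-o(1)$. A forgery process with worst-case error $\delta$ would reveal it with probability at least $1-\delta-o(1)$. Hence $\delta\ge1/4-o(1)$. $\square$

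### 8.7 Proof of Corollary 4

Let $\bar\mu$ be the mean of $x$ over $\lceil n/\log n\rceil$ records set aside. By Lemma 6(a), $|\bar\mu-\mu|=o(1)$ w.o.p. Condition on such a $\bar\mu$, and write classifiers as $\langle w,\bar x\rangle$ with $\bar x=(1,x-\bar\mu)$. Changing $\bar\mu$ reparametrises them linearly, so it affects neither $Q$ nor $\kappa$.

Take $\vartheta=(\mu',w)$ with $|\mu'-\bar\mu|\le1/(4K)$ and $|w|\le2K$. Let $Q_\vartheta$ be the law of §5 with mean $\mu'$ and classifier $\langle w,\bar x\rangle$. Set
$$\psi(x,y;\vartheta)=\Big(\mu'-x,\ \nabla_w\log\big(1+e^{-y\langle w,\bar x\rangle}\big)\Big).$$

*Assumption (i).* The vector $\bar x$ is regular, and every derivative of the logistic loss is bounded. So $\psi$ and all its derivatives are regular. For a large constant $t$ and every unit vector $a$, Cauchy–Schwarz and the covariance bound give
$$\mathbb E\big[\langle a,\bar x\rangle^2\,\mathbf 1\{|\langle w,\bar x\rangle|\le t\}\big]=\Omega(1).$$
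The loss has curvature bounded below on $[-t,t]$. Hence (i) holds for every $s$, with a larger constant.

*Assumption (ii).* We use the following result of Külske [18]. Suppose that the Dobrushin matrix of a Gibbs measure has row and column sums at most $1/2$. Then a function with coordinate oscillations $\delta_i$ is, after centring, sub-Gaussian with variance proxy $O(\sum_i\delta_i^2)$. Here the Dobrushin entries are at most $|J_{ij}|$, for every $\lambda$. So $x-\mu'$ is sub-Gaussian under $Q_\vartheta$, and its cumulant tensors of each fixed order have bounded operator norm.

The means are bounded away from $\pm1$ and $|(Jx)_i|\le1/2$, so the fields $\lambda_i$ are bounded. Put
$$\xi_i=x_i-\mathbb E[x_i\mid x_{-i}]=x_i-\tanh(\lambda_i+(Jx)_i).$$
For a unit vector $a$, we have $\mathrm{Cov}(\langle a,x\rangle,\langle a,\xi\rangle)=\sum_ia_i^2\,\mathbb E\xi_i^2=\Omega(1)$. The oscillations of $\langle a,\xi\rangle$ have bounded Euclidean norm, so its variance is $O(1)$. Cauchy–Schwarz gives $\mathrm{Cov}(x)\succeq\Omega(1)I$.

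By the inverse function theorem, $\mu'\mapsto\lambda(\mu')$ has bounded derivatives of each fixed order. Every derivative of $\log q_\vartheta$ is therefore regular. The log-likelihood ratio between nearby parameters is bounded above by the sum of the absolute values of two sub-Gaussian linear forms. So the likelihood ratio has bounded moments of every order, and Hölder's inequality gives (ii) for every $s$.

The matrix $\mathcal I$ is block diagonal, with first block $\mathrm{Cov}_Q(x)^{-1}$. Hence $(\mathcal I^{-1})_{11}=1-\mu_1^2=V_{11}$, and $V\preceq\kappa\,\mathcal I^{-1}$ forces $\kappa\ge1$.

Finally, choose an integer $s\ge\max\{2,4/\gamma,8A/\gamma\}$. Then $d=2d_0+1\le n^{1-1/s-\gamma/2}$. Theorem 1, applied to the remaining records with $\gamma/2$ and $\varepsilon/2$, gives error $O(n^{-A})$. $\square$
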